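# Generic uniqueness for increasing functions on $C(T)$ and metrizability of $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a compact Hausdorff space and $K$ a nonempty bounded closed subset of $C(T)$. Rubinov and Zaslavski showed that a generic increasing function, subject to a continuity condition, attains its minimum on an upper semicontinuous hull of $K$. We ask for which $T$ this minimizer is generically unique for every $K$. Metrizability is sufficient. Perfect normality is necessary but not sufficient. For homogeneous $T$, whether metrizability is necessary is independent of ZFC, provided that infinitely many Woodin cardinals are consistent. The same holds for arbitrary $T$ when $C(T)$ is replaced by $C(T,\mathbb R^2)$.

*Mathematics subject classification*: primary 49J27; secondary 03E35, 54E35, 54E52.

*Keywords and phrases*: increasing function, generic uniqueness, relaxed problem, perfectly normal space, dense ideal.

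## 1. Introduction

We study the problem

$$(P_f)\qquad\qquad f(x)\longrightarrow\min,\qquad x\in K,$$

where $K$ is a closed subset of an ordered Banach space and $f$ is increasing. A property of such problems is *generic* if it holds for all $f$ in a residual subset of a complete space of functions. The variational principles of [3, 7] give generic existence and uniqueness in many classes, but their usual perturbations destroy monotonicity.

Rubinov and Zaslavski [15] found perturbations that preserve it. Assuming that bounded decreasing sequences converge in norm, they proved that a generic problem has a greatest solution. They obtained uniqueness when the minimal points of $K$ form a closed set and each point of $K$ dominates one of them. Zaslavski [18] later showed that the problems without a solution form a $\sigma$-porous set.

In $C(T)$ the convergence assumption fails, and so does generic existence [15, Example 8.1]. It is restored by replacing $K$ with a hull $\hat K$ consisting of upper semicontinuous functions: the generic relaxed problem has a greatest solution [15, Theorem 8.1]. That theorem says nothing about uniqueness, and we know of no later result that does. We therefore ask which compact spaces $T$ have the following property.

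**Property (U):** For every nonempty bounded closed set $K\subset C(T)$, a generic relaxed problem has exactly one solution.

We prove that every metrizable $T$ has property (U), and that (U) implies perfect normality. Our main result is that the natural converse is undecidable. If $\omega_1$ carries an $\aleph_1$-dense normal ideal, then a homogeneous compact space has (U) only if it is metrizable. In the constructible universe, and also under Martin's axiom with $\mathfrak c>\aleph_1$, there is a homogeneous counterexample.

The scheme of the proof is as follows. We give $\hat K$ a topology in which generic uniqueness means that the minimal elements form a residual set. A nonmetrizable $T$ contains uncountably many pairs of points that are separated only by ever new functions, and each pair produces a nonminimal element. The dense ideal lets us choose $K$ so that these elements form a nonmeager set. In the opposite direction, we split points of the Cantor set that a generic solution can avoid.

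The closest criterion known to us is that of Čoban, Kenderov and Revalski [2]. A generic continuous function on a compact space has a unique minimum point if and only if the space contains a dense completely metrizable subspace. Several of our tools come from work on generic continuity and differentiability. Intervals split along small sets were used by Kalenda [9, 10], and coanalytic sets without perfect subsets by Namioka and Pol [14]. The use of ideals and large cardinals to produce nonmeager sets goes back to Frankiewicz and Kunen [6] and Todorčević [16]. Our example under the continuum hypothesis is an entangled set in the sense of [1]. None of these papers concerns increasing functions or the hull $\hat K$.

## 2. Preliminaries

Throughout, $T$ is a compact Hausdorff space and $K\subset C(T)$ is nonempty, bounded and closed. The notation $y<u$ means that $y(t)<u(t)$ for every $t$. We often use the following consequence of compactness:

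(2.1) If continuous functions $v_n$ decrease pointwise to $y$, $u$ is continuous, and $y<u$ on a closed set $F$, then $v_n<u$ on $F$ for all large $n$.

A sequence $x_n\in K$ *descends* to $y$ if $x_n+\varepsilon_n$ decreases pointwise to $y$ for some positive $\varepsilon_n\to0$. The set of all such $y$ is the hull $\hat K$. It contains $K$ and the limits of all decreasing sequences in $K$.

As in [15], let $\mathscr A$ be the set of increasing functions $f:C(T)\to\mathbb R$ with the following property.

**Property (C):** Let $(v_n)$ be a bounded decreasing sequence. Then $\lim f(x_n)=\lim f(v_n)$ whenever $x_n\le v_n$ is a decreasing sequence with the same pointwise limit, and whenever $x_n=v_n-\varepsilon_n$ with $\varepsilon_n\to0$.

We extend $f\in\mathscr A$ to $\hat K$ by $f(y)=\inf\{f(v):v\in C(T),\ v\ge y\}$. By [15, Proposition 8.1] and (C),

$$f(x_n)\to f(y)\quad\text{whenever }x_n\text{ descends to }y.\tag{2.2}$$

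Thus $f$ has the same infimum on $K$ and on $\hat K$, which we denote by $\inf f$. A *solution* for $f$ is a minimizer of $f$ on $\hat K$.

We identify functions that agree on $K$ and put $d(f,g)=\sup_K|f-g|=\sup_{\hat K}|f-g|$. This metric is complete. Indeed, if $d(f_k,f_{k+1})\le2^{-k}$, we may successively truncate $f_{k+1}$ between $f_k-2^{-k}$ and $f_k+2^{-k}$ without changing it on $K$. The new sequence converges uniformly on $C(T)$, and maxima, minima and uniform limits preserve (C).

Put $\lambda(y)=\max(0,\max_Ty)$. By (2.1), the function $\lambda(\cdot-x)$ belongs to $\mathscr A$ for each $x\in K$.

**DEFINITION 2.1.** A nonempty closed set $\mathscr M\subset\mathscr A$ is *admissible* if, for all $f\in\mathscr M$, $x\in K$ and $\gamma>0$, it contains

$$\max\{f,\ f(x)+\gamma\lambda(\cdot-x)\}.\tag{2.3}$$

This is the perturbation of [15, Proposition 5.2] without its truncation. The space $\mathscr A$ is admissible, as is the set of its members with a given lower bound on $K$. If $K$ is convex, so are the sets of members that are convex, or quasiconvex, on $K$. Property (U) refers to the class $\mathscr A$, but Theorem 3.1 shows that the choice of admissible class does not matter.

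We give $\hat K$ the topology with base

$$[u]=\{y\in\hat K:y<u\},\qquad u\in C(T).$$

Note that $[u]\cap[v]=[\min(u,v)]$. If $z\le y$, then every neighborhood of $y$ contains $z$. A function $x+\varepsilon$ with $x\in K$ and $\varepsilon>0$ is called a *cap* of *height* $\varepsilon$. Clearly $x\in[x+\varepsilon]$.

**PROPOSITION 2.1.**

(1) *If $y\in[u]$, there are caps $v$ of arbitrarily small height with $y<v<u$.*

(2) *If $u_1>u_2>\cdots$ are caps whose heights tend to zero, then $\inf_nu_n\in\bigcap_n[u_n]$.*

*Consequently $K$ is dense in $\hat K$, and $\hat K$ is a Baire space.*

PROOF. Let $x_n+\varepsilon_n$ decrease to $y$, and choose $c>0$ with $y<u-c$. By (2.1), $v=x_n+2\varepsilon_n$ satisfies (1) for large $n$. Assertion (2) follows from the definition of $\hat K$. Given countably many dense open sets, (1) lets us choose a sequence as in (2), starting in any nonempty open set, with $[u_n]$ inside the $n$th of them. □

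Every $f\in\mathscr A$ is upper semicontinuous on $\hat K$. Indeed, if $f(y)<c$, then by (C) there is a continuous $u>y$ with $f(u)<c$, and $f<c$ on $[u]$. Hence the sets

$$S(f,r)=\{y\in\hat K:f(y)<\inf f+r\},\qquad r>0,$$

are nonempty and open. They satisfy

$$S(f,r)\subset S\bigl(g,\ r+2d(f,g)\bigr).\tag{2.4}$$

For a nonempty closed $F\subset T$ put $m_F(y)=\max_Fy$. By (2.1), $m_F$ is also upper semicontinuous on $\hat K$.

**PROPOSITION 2.2.** *An upper semicontinuous function $\varphi:\hat K\to\mathbb R$ is continuous at the points of a residual set. If it is continuous at $y$, then $\varphi(z)=\varphi(y)$ for all $z\in\hat K$ with $z\le y$.*

PROOF. Each point of discontinuity lies on the boundary of one of the open sets $\{\varphi<c\}$, $c\in\mathbb Q$. The second assertion holds because $z$ lies in every neighborhood of $y$. □

## 3. The main results

Minimal elements of $\hat K$ are understood with respect to the pointwise order. Since $f$ is increasing, a unique solution is always minimal.

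**THEOREM 3.1.** *Let $\mathscr M$ be admissible. A generic $f\in\mathscr M$ has exactly one solution if and only if the minimal elements of $\hat K$ form a residual subset of $\hat K$.*

**THEOREM 3.2.**

(1) *Every metrizable $T$ has property* (U). *Moreover, in each admissible class, for a generic $f$ every minimizing sequence $(y_k)$ in $\hat K$ hypo-converges to the solution $y$. That is, for each $t\in T$ we have $\limsup y_k(t_k)\le y(t)$ whenever $t_k\to t$, and $y_k(t_k)\to y(t)$ for some $t_k\to t$.*

(2) *If $T$ is not perfectly normal, there is a convex $K$ for which no $f\in\mathscr A$ has exactly one solution.*

(3) *The double arrow space, which is perfectly normal, does not have property* (U).

A *normal ideal* on $\omega_1$ is a proper $\sigma$-ideal $I$ that contains all countable sets and has the following property: if $B\notin I$ and $g(\delta)<\delta$ on $B$, then $g$ is constant on some subset of $B$ that is not in $I$. Consider the hypothesis that there is an $\aleph_1$-dense normal ideal:

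**(D)** There are a normal ideal $I$ on $\omega_1$ and sets $D_\xi\notin I$, $\xi<\omega_1$, such that for each $B\notin I$ we have $D_\xi\setminus B\in I$ for some $\xi$.

Woodin proved that (D) is consistent if the existence of infinitely many Woodin cardinals is consistent [17, Corollary 6.150]; see also [12, Section 1.1].

**THEOREM 3.3.** *Assume* (D). *If $T$ contains two disjoint homeomorphic nonmetrizable closed subsets, then $T$ does not have property* (U).

**THEOREM 3.4.**

(1) *Assume that there is an uncountable coanalytic set of reals containing no Cantor set, or that Martin's axiom holds and $\mathfrak c>\aleph_1$. Then there is a nonmetrizable homogeneous compact space $T$ with property* (U) *that is homeomorphic to $T\times\{0,1\}$.*

(2) *Under the continuum hypothesis there is a nonmetrizable compact space with property* (U).

We order $C(T,\mathbb R^2)=C(T\times\{0,1\})$ coordinatewise.

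**COROLLARY 3.1.** *If ZFC is consistent with infinitely many Woodin cardinals, then each of the following statements is independent of ZFC.*

(a) *A homogeneous compact space has property* (U) *if and only if it is metrizable.*

(b) *For every compact $T$, generic uniqueness holds for all nonempty bounded closed $K\subset C(T,\mathbb R^2)$ if and only if $T$ is metrizable.*

PROOF. Under (D), statement (b) follows from Theorems 3.2(1) and 3.3. For (a), let $T$ be homogeneous and nonmetrizable. A locally metrizable compact space is metrizable, so some point has no metrizable closed neighborhood. Let $\theta$ be a homeomorphism of $T$ that moves this point. A small closed neighborhood $Z$ of the point is disjoint from $\theta(Z)$, and Theorem 3.3 applies. By Theorem 3.4(1), both statements fail under Martin's axiom with $\mathfrak c>\aleph_1$. □

**REMARK 3.1.** The coanalytic set in Theorem 3.4 exists unless $\aleph_1$ is inaccessible in $L$ [8, Chapter 25]. Hence (a) and (b) fail if $V=L$, and their consistency requires some large cardinal hypothesis.

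**REMARK 3.2.** Relative to an almost huge cardinal, (D) is consistent with the continuum hypothesis (Woodin; see [5] and [12, Section 1.1]). In such a model Theorem 3.4(2) gives a space $T$ with (U) for which $T\times\{0,1\}$ fails (U). Thus the assumption on two copies in Theorem 3.3 cannot be weakened to nonmetrizability. We do not know whether ZFC alone yields a nonmetrizable space with property (U).

## 4. Proof of Theorem 3.1

**LEMMA 4.1.** *Let $f\in\mathscr M$, let $r,\eta>0$, and let $O$ be a nonempty open subset of $S(f,r)$. There are a cap $u$ of height less than $\eta$, a number $\delta>0$ and a nonempty open set $\mathscr V\subset\mathscr M$ such that every $h\in\mathscr V$ satisfies*

$$d(f,h)<2r,\qquad S(h,\delta)\subset[u]\subset O.$$

PROOF. Choose a cap $u=x+\varepsilon$ with $\varepsilon<\eta$ and $[u]\subset O$. Then $f(x)<\inf f+r$. Define $g$ by (2.3), with $\gamma\operatorname{diam}K<r$. We have $d(f,g)<2r$ and $\inf g=f(x)$. If $y\in S(g,\gamma\varepsilon)$, then $\lambda(y-x)<\varepsilon$, so $y\in[u]$. By (2.4) we may take $\delta=\gamma\varepsilon/3$ and a sufficiently small ball $\mathscr V$ about $g$. □

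**PROPOSITION 4.1.** *Let $R\subset\hat K$ be residual. A generic $h\in\mathscr M$ has a greatest solution, this solution lies in $R$, and every minimizing sequence converges to it in $\hat K$.*

PROOF. Let $R\supset\bigcap_nG_n$, where the $G_n$ are open and dense. Let $\mathscr H_n$ consist of those $h\in\mathscr M$ for which there are $\delta_n>0$ and a cap $u_n=x_n+\varepsilon_n$, with $\varepsilon_n<2^{-n}$, such that

$$S(h,\delta_n)\subset[u_n]\subset G_n\cap S(h,1/n).$$

Apply Lemma 4.1 to any $f\in\mathscr M$, any $r<1/(5n)$ and $O=G_n\cap S(f,r)$. Together with (2.4), this shows that $\mathscr H_n$ has dense interior.

Let $h\in\bigcap_n\mathscr H_n$. Choose $n_1<n_2<\cdots$ with $1/n_{k+1}<\delta_{n_k}$. Then $x_{n_{k+1}}\in[u_{n_k}]$, so the functions $v_k=x_{n_k}+2^{1-k}$ decrease to some $y\in\hat K$. By (2.2), $y$ is a solution, and therefore $y\in\bigcap_nG_n$. Since $S(h,\delta_{n_k})\subset[v_k]$, every solution is at most $y$. By (2.1), every neighborhood of $y$ contains some $[v_k]$, which gives the last assertion. □

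PROOF (of Theorem 3.1). If the minimal elements form a residual set, apply Proposition 4.1 to that set. A greatest solution that is minimal is the only solution.

Conversely, let $\mathscr G_n\subset\mathscr M$ be dense open sets such that every member of $\bigcap_n\mathscr G_n$ has exactly one solution. In the Banach–Mazur game, two players alternately choose a decreasing sequence of nonempty open sets. A set is residual if the second player can force the intersection to lie in it [11, Theorem 8.33]. We describe such a strategy in $\hat K$.

Take $f_0\in\mathscr M$ and $r_0$ with $S(f_0,r_0)=\hat K$. Suppose that the first player chooses $O_n\subset S(f_{n-1},r_{n-1})$. Lemma 4.1, applied to $f_{n-1}$, $r_{n-1}$ and $O_n$, gives $\mathscr V$ and $\delta$. Choose $f_n$ and $0<r_n<\min(\delta,1/n)$ so that the closed ball of radius $2r_n$ about $f_n$ lies in $\mathscr V\cap\mathscr G_n$. The second player answers with $S(f_n,r_n)\subset O_n$.

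These closed balls are nested, so they have a common point $f\in\bigcap_n\mathscr G_n$. By (2.4), $S(f_n,r_n)\subset S(f,5r_n)$. Every point of $\bigcap_nS(f_n,r_n)$ is therefore the unique solution for $f$, and so is minimal. □

## 5. Metrizable spaces and two counterexamples

PROOF (of Theorem 3.2(1)). Take a countable family $\mathcal B$ of nonempty closed sets containing a neighborhood base at each point. Let $R$ be the residual set on which all $m_F$, $F\in\mathcal B$, are continuous. If neighborhoods $F_j\in\mathcal B$ shrink to $t$, then $m_{F_j}(y)\to y(t)$ for every $y\in\hat K$. By Proposition 2.2, every element of $R$ is therefore minimal.

Now apply Proposition 4.1 to $R$. For a minimizing sequence we obtain $m_F(y_k)\to m_F(y)$ for all $F\in\mathcal B$. This gives the upper limit inequality. For the other assertion, let $t_k$ maximize $y_k$ on $F_{j(k)}$, where $j(k)\to\infty$ sufficiently slowly. □

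PROOF (of Theorem 3.2(2)). Let $F$ be a closed set that is not a $G_\delta$, and put $K=\{x\in C(T):\mathbf 1_F\le x\le1\}$. Suppose that $x_n+\varepsilon_n$ decreases to $y\in\hat K$. The set $\{y\ge1\}=\bigcap_n\{x_n+\varepsilon_n\ge1\}$ is a $G_\delta$ containing $F$, so it contains a point $t\notin F$. Choose $x\in K$ with $x(t)=0$. The functions $\min(x_n+\varepsilon_n,x)\in K$ decrease to $\min(y,x)\ne y$. Thus $\hat K$ has no minimal element. □

Let $C\subset[0,1]$ be the middle-third Cantor set. A *cylinder* is the intersection of $C$ with one of the closed intervals used in its construction. Let $C^\circ$ be the set of points of $C$ that are not endpoints of cylinders. For $A\subset C^\circ$ put

$$T_A=(C\times\{0\})\cup(A\times\{1\}),$$

with the topology of the lexicographic order. This space is compact and first countable. Write $\pi:T_A\to C$ for the projection, and $a^-=(a,0)$, $a^+=(a,1)$ for $a\in A$. For a cylinder $N$ and $a\in A\cap N$ put

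$$\tilde N=\pi^{-1}(N),\qquad N_a^-=\{t\in\tilde N:t\le a^-\},\qquad N_a^+=\{t\in\tilde N:t\ge a^+\}.$$

These sets are clopen. The sets $N_a^\pm$ form a neighborhood base at $a^\pm$, and the sets $\tilde N$ supply a base at every other point. If $A$ is uncountable, $T_A$ has uncountably many clopen sets and is not metrizable. For $A=C^\circ$ it is the double arrow space.

PROOF (of Theorem 3.2(3)). Let $A=C^\circ$ and $K=\{x:0\le x\le1,\ \max x=1\}$. The hull contains the indicator of every nonempty closed $G_\delta$ set. In particular it contains $y_r=\mathbf 1_{\pi^{-1}(r)}$ for $r\in C$, and $y_r$ is not minimal when $r\in A$.

Let $G\subset\hat K$ be open and dense. The set $\{r:y_r\in G\}$ is open because $\pi$ is a closed map. To see that it is dense, take a cylinder $N$ and a nonempty $[u]\subset G$ with $u\le\mathbf 1_{\tilde N}+1/2$. Then $u>0$, and $\{u>1\}$ is a nonempty open subset of $\tilde N$. It contains some $\pi^{-1}(r)$, and then $y_r\in G$.

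Since $A$ is residual in $C$, every residual subset of $\hat K$ contains some $y_r$ with $r\in A$. Theorem 3.1 completes the proof. □

## 6. Proof of Theorem 3.3

Call the members of $I$ *null* and the other subsets of $\omega_1$ *positive*. We may assume that $D_0=\omega_1$. By Theorem 3.2(2) we may also assume that $T$ is perfectly normal, and hence hereditarily Lindelöf. Let $\theta:Z\to Z'$ be a homeomorphism between disjoint nonmetrizable closed subsets of $T$.

A compact space that is a countable union of closed metrizable subspaces is metrizable [4, Section 3.1]. Choose $t_0\in Z$ with no metrizable closed neighborhood in $Z$. Since $Z\setminus\{t_0\}$ is a countable union of closed sets, it contains a nonmetrizable closed set $T_1$. Let $T_0$ be a closed neighborhood of $t_0$ in $Z$ that misses $T_1$, and put $T_2=T_1\cup\theta(T_1)$. We use $T_2$ to encode the sets $D_\xi$ and $T_0$ to produce nonminimal elements.

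The space $C(T_1)$ is nonseparable, so its unit ball contains $\aleph_1$ functions at mutual distances at least $1/2$. Extend each of them to $T_2$ by $w(\theta t)=-w(t)$, and then to $T$ by the Tietze theorem. We obtain $w_\xi\in C(T)$, $\xi<\omega_1$, with

$$\|w_\xi\|\le1,\qquad\max_{T_2}(w_\xi-w_\eta)\ge1/2\quad(\xi\ne\eta).$$

For $0<\delta<\omega_1$, let $g_\delta$ map $\{0,1,2,\dots\}$ onto $\{\xi<\delta:\delta\in D_\xi\}$, and put

$$p_\delta=\sum_{n\ge0}10^{-n}w_{g_\delta(n)}.$$

If $g_\gamma$ and $g_\delta$ first differ at $n$, summing the tail gives

$$\max_{T_2}(p_\gamma-p_\delta)>\tfrac14\,10^{-n},\qquad\|p_\gamma-p_\delta\|<3\cdot10^{-n}.\tag{6.1}$$

Next choose a continuous $e_0:T\to[0,1]$ equal to $1$ on $T_0$ and to $0$ on $T_2$. Countably many continuous functions cannot separate the points of $T_0$. By recursion on $0<\delta<\omega_1$, we can therefore choose $s_\delta,t_\delta\in T_0$ and a continuous $e_\delta:T\to[0,1]$ such that

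$$e_\xi(s_\delta)=e_\xi(t_\delta)\quad(\xi<\delta),\qquad e_\delta(s_\delta)\ne e_\delta(t_\delta).$$

Let

$$F_\delta=\{t\in T:e_\xi(t)=e_\xi(s_\delta)\text{ for all }\xi<\delta\},$$

and define $F'_\delta$ in the same way with $\xi\le\delta$. Then $s_\delta\in F'_\delta\subsetneq F_\delta$ and $\mathbf 1_{F_\delta}\le e_0$.

For an integer $n$ and an open set $V\subset T$ put

$$W(\gamma,n,V)=\{\delta:\ g_\delta(i)=g_\gamma(i)\text{ for all }i<n,\ \ s_\delta\in V\}.$$

Let $\Gamma$ be the set of $\gamma>0$ for which $W(\gamma,n,V)$ is positive for every $n$ and every open $V\ni s_\gamma$.

**LEMMA 6.1.** *The complement of $\Gamma$ is null.*

PROOF. Suppose not. For each nonzero $\gamma\notin\Gamma$, choose $n_\gamma$ and $V_\gamma\ni s_\gamma$ such that $W(\gamma,n_\gamma,V_\gamma)$ is null. On a positive set of such $\gamma$, the number $n_\gamma$ has a constant value $n$. Since $g_\gamma(i)<\gamma$, applying normality $n$ times gives a positive subset $B$ on which $g_\gamma(0),\dots,g_\gamma(n-1)$ are also constant. Countably many of the sets $V_\gamma$, $\gamma\in B$, cover $\{s_\gamma:\gamma\in B\}$. The corresponding null sets $W(\gamma,n,V_\gamma)$ then cover $B$, a contradiction. □

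Let $E$ be the set of continuous $v:T\to[0,1]$ that are constant on $F_\delta$ for all but countably many $\delta$. Define $K$ to be the norm closure of the bounded set

$$K_0=\{p_\gamma+v:\ \gamma\in\Gamma,\ v\in E,\ v(s_\gamma)=1\}.$$

**LEMMA 6.2.** *For $\gamma\in\Gamma$, the function $y_\gamma=p_\gamma+\mathbf 1_{F_\gamma}$ is a nonminimal element of $\hat K$.*

PROOF. Choose summable positive numbers $c_\xi$, $\xi<\gamma$, and put $\varphi=\sum_{\xi<\gamma}c_\xi|e_\xi-e_\xi(s_\gamma)|$. The functions $v_k=\max(1-k\varphi,0)$ are constant on $F_\delta$ for $\delta>\gamma$, equal $1$ at $s_\gamma$, and decrease to $\mathbf 1_{F_\gamma}$. Hence $y_\gamma\in\hat K$. Summing over $\xi\le\gamma$ instead shows that the smaller function $p_\gamma+\mathbf 1_{F'_\gamma}$ also belongs to $\hat K$. □

**LEMMA 6.3.** *If $G\subset\hat K$ is open and dense, then $B=\{\delta\in\Gamma:y_\delta\notin G\}$ is null.*

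PROOF. Suppose that $B$ is positive, and choose $\xi$ such that $D_\xi\setminus B$ is null. By Lemma 6.1 there is $\alpha\in D_\xi\cap\Gamma$ with $\alpha>\xi$. Then $\xi=g_\alpha(m)$ for some $m$. The open set

$$O=\bigl[p_\alpha+e_0+\tfrac14\,10^{-m}\bigr]$$

contains $y_\alpha$, so there is a nonempty $[u]\subset O\cap G$. This set meets $K$. Since the inequality $x<u$ defines a norm-open subset of $C(T)$, it also contains a point $p_\gamma+v$ of $K_0$.

On $T_2$ we have $e_0=0$ and $v\ge0$, so $p_\gamma-p_\alpha<\frac14 10^{-m}$ there. By (6.1), $g_\gamma$ and $g_\alpha$ agree at $0,\dots,m$. In particular $g_\gamma(m)=\xi$.

Choose $\varepsilon>0$ with $p_\gamma+v+2\varepsilon<u$, and then $n>m$ with $3\cdot10^{-n}<\varepsilon$. The set $W(\gamma,n,\{v>1-\varepsilon\})$ is positive because $\gamma\in\Gamma$. Each of its elements $\delta$ satisfies $g_\delta(m)=\xi$, so this set is contained in $D_\xi$. It therefore contains some $\delta\in B$ for which $v$ is constant on $F_\delta$.

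For this $\delta$ we have $\mathbf 1_{F_\delta}\le v+\varepsilon$, and $p_\delta\le p_\gamma+\varepsilon$ by (6.1). Thus $y_\delta<u$, so $y_\delta\in G$. This contradicts $\delta\in B$. □

PROOF (of Theorem 3.3). The ideal $I$ is a proper $\sigma$-ideal. By Lemmas 6.1 and 6.3, every residual subset of $\hat K$ therefore contains some $y_\delta$ with $\delta\in\Gamma$. By Lemma 6.2 the minimal elements do not form a residual set, and Theorem 3.1 applies. □

## 7. Nonmetrizable spaces with property (U)

**PROPOSITION 7.1.** *Suppose that $A\subset C^\circ$ contains no Cantor set and satisfies one of the following conditions.*

(i) *$A$ is coanalytic.*

(ii) *There is an infinite cardinal $\kappa$ with two properties. For every $K\subset C(T_A)$, each subspace of $\hat K$ has a dense subset of cardinality at most $\kappa$. Each subset of $\mathbb R\setminus A$ of cardinality at most $\kappa$ lies in a $G_\delta$ set disjoint from $A$.*

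*Then $T_A$ has property* (U).

Fix such a set $A$ and a set $K\subset C(T_A)$. We first prove a lemma.

**LEMMA 7.1.** *Let $\rho:\hat K\to\mathbb R$ be upper semicontinuous, and let $Y$ be its set of continuity points. Let $\Omega$ be an open set such that $\rho$ is nonconstant on $O\cap Y$ for every nonempty open $O\subset\Omega$. Then $\Omega\cap\rho^{-1}(A)$ is meager.*

PROOF. We claim that if $R$ is residual in a nonempty open set $O\subset\Omega$, then $\rho(R)$ contains a Cantor set. Let $R\supset\bigcap_{n\ge0}G_n$, where the $G_n$ are dense open subsets of $O$. We construct caps $u_\sigma$ indexed by finite binary sequences, starting with $[u_\varnothing]\subset G_0$.

If $\sigma$ has length $n$, then $[u_\sigma]\cap G_{n+1}$ contains two points of $Y$ with different values of $\rho$. By Proposition 2.1(1) there are caps $u_{\sigma0},u_{\sigma1}<u_\sigma$ of height less than $2^{-n}$ with the following properties. The sets $[u_{\sigma i}]$ lie in $G_{n+1}$, and their images under $\rho$ lie in two disjoint intervals of length less than $2^{-n}$. For an infinite binary sequence $b$, Proposition 2.1(2) gives a point $y_b\in\bigcap_n[u_{b|n}]\subset R$. The map $b\mapsto\rho(y_b)$ is continuous and injective. This proves the claim.

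In case (i), $\rho^{-1}(A)$ has the Baire property, since $\rho$ is Borel and the Suslin operation preserves the Baire property [11, Section 29]. If this set were nonmeager in $\Omega$, it would be residual in a nonempty open subset of $\Omega$. By the claim, $A$ would contain a Cantor set.

In case (ii), the claim shows that $\{y\in\Omega\cap Y:\rho(y)\notin A\}$ is dense in $\Omega$. Take a dense subset $Q$ of it with $|Q|\le\kappa$. Choose open sets $H_n\supset\rho(Q)$ whose intersection misses $A$. The interior of each $\rho^{-1}(H_n)$ contains $Q$. Hence $\rho^{-1}(\bigcap_nH_n)$ is residual in $\Omega$, and it misses $\rho^{-1}(A)$. □

PROOF (of Proposition 7.1). Let $R$ be the residual set on which all the functions $m_{\tilde N}$ are continuous. Suppose that $y\in R$ is not minimal. Then there are $z\le y$ in $\hat K$, a point $t$ and a rational $c$ with $z(t)<c<y(t)$. On some basic neighborhood $F$ of $t$ we have $m_F(z)<c$. By Proposition 2.2, $F$ is not of the form $\tilde N$. Thus $t=a^\pm$ and $F=N_a^\pm$ for some $a\in A$.

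By symmetry and countability, it suffices to fix $N$ and $c$ and to show that the following set is meager:

$$B=\{y\in R:\ m_{N_a^+}(z)<c<y(a^+)\text{ for some }a\in A\cap N\text{ and some }z\le y\text{ in }\hat K\}.$$

Define

$$\rho(y)=\max\{\pi(t):t\in\tilde N,\ y(t)\ge c\},$$

with $\rho(y)=-1$ if this set is empty. For $r>-1$, the inequality $\rho(y)<r$ says that $y<c$ on the closed set $\pi^{-1}(N\cap[r,1])$. Hence $\rho$ is upper semicontinuous.

Let $y\in B$, with $a$ and $z$ as in the definition. Every cylinder $N'\subset N$ to the right of $a$ satisfies $m_{\tilde N'}(y)=m_{\tilde N'}(z)<c$. Together with Proposition 2.2, this gives

$$\rho(y)=a\in A,\qquad m_{N_a^+}\text{ is discontinuous at }y.\tag{7.1}$$

Let $Y$ be the set of continuity points of $\rho$. For $r\in\mathbb R$, let $\Omega_r$ be the union of all open sets $O$ with $\rho=r$ on $O\cap Y$. These open sets are pairwise disjoint because $Y$ is dense. Let $\Omega$ be the complement of the closure of their union.

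By Lemma 7.1 and (7.1), $B\cap\Omega$ is meager. By (7.1) and Proposition 2.2, each $B\cap Y\cap\Omega_r$ is meager. The union of these sets is meager as well, since they lie in pairwise disjoint open sets. The rest of $B$ lies outside $Y$ or on the boundary of $\bigcup_r\Omega_r$. Thus $B$ is meager, and Theorem 3.1 applies. □

PROOF (of Theorem 3.4(1)). Call $A$ *invariant* if, for each cylinder $N$, the increasing affine bijection $C\to N$ maps $A$ onto $A\cap N$. The smallest invariant set $A$ containing a given $A_0\subset C^\circ$ is a countable union of affine copies of sets $A_0\cap N$.

Under the first assumption, take $A_0$ uncountable, coanalytic and containing no Cantor set. Then $A$ has the same properties. Indeed, if countably many coanalytic sets cover a Cantor set, one of them is nonmeager in it and so contains a Cantor set. Thus condition (i) holds.

Under Martin's axiom with $\mathfrak c>\aleph_1$, take $|A_0|=\aleph_1$. Then $A$ is too small to contain a Cantor set. The space $C(T_A)$ has density $\aleph_1$, so every $\hat K$ has a base of cardinality at most $\aleph_1$. Moreover, every subset of a set of reals of cardinality $\aleph_1$ is a relative $G_\delta$ [13]. Thus (ii) holds with $\kappa=\aleph_1$.

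In both cases $T_A$ is nonmetrizable and has property (U). By invariance, every $\tilde N$ is homeomorphic to $T_A$, so $T_A\cong T_A\times\{0,1\}$.

It remains to prove homogeneity. Put $X=\mathbb N\times T_A$. If $\pi(t)\notin A$, then $T_A\setminus\{t\}$ is a disjoint union of infinitely many sets $\tilde N$, and so is homeomorphic to $X$. Hence $T_A$ is the one-point compactification of $X$. For $a\in A$, the same argument shows that $\{t\le a^-\}$ and $\{t\ge a^+\}$ are one-point compactifications of $X$, with added points $a^-$ and $a^+$. Therefore $T_A\setminus\{a^\pm\}\cong T_A\sqcup X\cong X$. All point complements are thus homeomorphic, and homeomorphisms between them extend to $T_A$. □

PROOF (of Theorem 3.4(2)). Let $\mu$ be the usual probability measure on $C$. Using the continuum hypothesis, list the Borel null subsets of all the spaces $(C^n,\mu^n)$ as $H_\beta$, $\beta<\omega_1$. Choose distinct points $a_\alpha\in C^\circ$, $\alpha<\omega_1$, recursively, maintaining the following condition. Substituting distinct chosen points of index at least $\beta$ for some coordinates of $H_\beta$ leaves a null section, and substituting them for all coordinates gives a point outside $H_\beta$. By Fubini's theorem, only a null set of points is excluded at each stage. Put $A=\{a_\alpha:\alpha<\omega_1\}$.

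The set $A$ meets every null set in a countable set. It therefore contains no Cantor set, since every Cantor set contains a null one. Any countable subset of $\mathbb R\setminus A$ lies in a $\mu$-null $G_\delta$ set, from which we may delete the countably many points of $A$. To obtain (ii) with $\kappa=\aleph_0$, it remains to show that every $\hat K$ is hereditarily separable.

Suppose not. Then there are $y_\alpha\in[u_\alpha]$, $\alpha<\omega_1$, with $y_\alpha\notin[u_\beta]$ for $\alpha<\beta$. We may take each $u_\alpha$ locally constant with rational values. Note that

$$u_\alpha\not\le u_\beta\qquad(\alpha<\beta).\tag{7.2}$$

For each such function, $C$ can be partitioned into finitely many cylinders $N$ so that the function is either constant on $\tilde N$, or takes two distinct constant values on $N_a^-$ and $N_a^+$ for some $a\in A\cap N$. Pass to an uncountable subsequence along which the partition and the values are fixed, and each jump point is either fixed or an injective function of $\alpha$. Let $b_\alpha\in A^n$ be the tuple of jump points that vary. By (7.2), $n\ge1$.

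The function depends monotonically on each jump point. For $b,b'\in C^n$, write $b\prec b'$ if every coordinate of $b$ differs strictly from that of $b'$ in the direction that lowers the function. By (7.2), $b_\alpha\prec b_\beta$ never holds for $\alpha<\beta$. Choose $\alpha_0<\omega_1$ so that $D=\{b_\alpha:\alpha<\alpha_0\}$ is dense in the set of all $b_\alpha$. The closed set

$$H=\{b\in\overline D:\text{ no }b'\in D\text{ satisfies }b'\prec b\}$$

contains $b_\beta$ for all $\beta\ge\alpha_0$. Since $\prec$ is an open relation, $H$ contains no two comparable points.

The $2^{kn}$ products of cylinders of level $k$ split into at most $n2^{k(n-1)}$ diagonal $\prec$-chains, and $H$ meets at most one product in each chain. Thus $\mu^n(H)\le n2^{-k}$ for every $k$, and $H=H_\gamma$ for some $\gamma$. However, all but countably many $b_\beta$ consist of distinct points of $A$ of index at least $\gamma$, and so lie outside $H_\gamma$. This contradiction completes the proof. □

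## References

[1] U. Abraham and S. Shelah, 'Martin's axiom does not imply that every two $\aleph_1$-dense sets of reals are isomorphic', *Israel J. Math.* **38** (1981), 161–176.

[2] M. M. Čoban, P. S. Kenderov and J. P. Revalski, 'Generic well-posedness of optimization problems in topological spaces', *Mathematika* **36** (1989), 301–324.

[3] R. Deville, G. Godefroy and V. Zizler, 'A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions', *J. Funct. Anal.* **111** (1993), 197–212.

[4] R. Engelking, *General topology* (Heldermann, Berlin, 1989).

[5] M. Foreman, 'Ideals and generic elementary embeddings', in: *Handbook of set theory* (Springer, Dordrecht, 2010), pp. 885–1147.

[6] R. Frankiewicz and K. Kunen, 'Solution of Kuratowski's problem on function having the Baire property, I', *Fund. Math.* **128** (1987), 171–180.

[7] A. D. Ioffe and A. J. Zaslavski, 'Variational principles and well-posedness in optimization and calculus of variations', *SIAM J. Control Optim.* **38** (2000), 566–581.

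[8] T. Jech, *Set theory*, 3rd edition (Springer, Berlin, 2003).

[9] O. Kalenda, 'Stegall compact spaces which are not fragmentable', *Topology Appl.* **96** (1999), 121–132.

[10] O. Kalenda, 'A weak Asplund space whose dual is not in Stegall's class', *Proc. Amer. Math. Soc.* **130** (2002), 2139–2143.

[11] A. S. Kechris, *Classical descriptive set theory* (Springer, New York, 1995).

[12] A. Lietz, 'Forcing "$\mathrm{NS}_{\omega_1}$ is $\omega_1$-dense" from large cardinals', arXiv:2403.09020.

[13] D. A. Martin and R. M. Solovay, 'Internal Cohen extensions', *Ann. Math. Logic* **2** (1970), 143–178.

[14] I. Namioka and R. Pol, 'Mappings of Baire spaces into function spaces and Kadeč renorming', *Israel J. Math.* **78** (1992), 1–20.

[15] A. M. Rubinov and A. J. Zaslavski, 'Existence and uniqueness of a solution for a minimization problem with a generic increasing function', *J. Austral. Math. Soc. Ser. A* **67** (1999), 85–103.

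[16] S. Todorčević, 'Universally meager sets and principles of generic continuity and selection in Banach spaces', *Adv. Math.* **208** (2007), 274–298.

[17] W. H. Woodin, *The axiom of determinacy, forcing axioms, and the nonstationary ideal*, 2nd edition (de Gruyter, Berlin, 2010).

[18] A. J. Zaslavski, 'Existence of solutions of minimization problems with an increasing cost function and porosity', *Abstr. Appl. Anal.* **2003** (2003), 651–670.
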